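# On star products of lower and upper semilinear copulas

Claude

*Autonomous unpublished manuscript*

**Abstract.** Maislinger and Trutschnig proved that the lower semilinear (LSL) copulas are closed under the star product. Hence every product of LSL copulas dominates the product copula $\Pi$, and the same holds for upper semilinear (USL) copulas. We show how much of this survives when both types are multiplied together. A product of three semilinear copulas can be negatively quadrant dependent, and its diagonal can equal $2x^{5/2}-x^3$ at a prescribed point $x$. Our main result is a matching lower bound that does not depend on the number of factors. The pointwise infimum of all finite products agrees with an explicit three-factor value up to an absolute constant on the whole unit square, and asymptotically at the origin. On the diagonal the infimum is $(2+o(1))\,x^{5/2}$ as $x\to0$.

***Keywords*** Copula, semilinear copula, Markov product, quadrant dependence, random transposition

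## 1 Introduction

Few nonparametric families of copulas are known to be closed under the star product of Darsow, Nguyen and Olsen [2]. The stochastically increasing copulas form one such family, see Siburg and Strothmann [9]. Maislinger and Trutschnig [7, Theorem 4.1] found another: the family $\mathcal C^{LSL}$ of lower semilinear copulas, introduced by Durante et al. [4], whose members need not be stochastically increasing. They also proved that Kendall's $\tau$ and Spearman's $\rho$ fulfill $0\le\tau\le\rho$ on $\mathcal C^{LSL}$. Their conjectured upper bound for $\rho$ was later confirmed by Fuchs, Limbach and Schürrer [6].

The closure theorem has a probabilistic consequence. If all transition copulas of a Markov chain with uniform margins are LSL, then $\mathbf P(X_0\le x,X_r\le y)\ge xy$ at every lag $r$. By reflection the same is true for USL transitions. We ask how far this extends when both types of transitions occur. Let $\mathcal S$ denote the set of all finite star products of LSL and USL copulas, and set
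$$\underline S(x,y):=\inf\{A(x,y):A\in\mathcal S\}.$$
Pointwise bounds have been studied for products of the form $A^t*A$, whose diagonals never fall below that of $\Pi$; see Drnovšek, Kokol Bukovšek and Stopar [3] and the references therein. For $\mathcal S$ we know of no earlier lower bound other than the Fréchet–Hoeffding bound $W$.

Define a symmetric function $\Gamma$ on $(0,1]^2$ by setting, for $y\le x$,
$$\Gamma(x,y):=\begin{cases}xy\,(2\sqrt y-y)&\text{if }y\ge x^2,\\ x^2y+(1-x)y^2&\text{if }y<x^2.\end{cases}\tag{1}$$

**Theorem 1.1.** *There is an absolute constant $c>0$ such that $c\,\Gamma\le\underline S\le\Gamma$ on $(0,1]^2$. Moreover,*
$$\lim_{(x,y)\to(0,0)}\frac{\underline S(x,y)}{\Gamma(x,y)}=1,\qquad\text{in particular}\qquad\lim_{x\to0}\frac{\underline S(x,x)}{x^{5/2}}=2.$$
*For each $(x,y)$ the value $\Gamma(x,y)$ is attained by a product of three semilinear copulas, which depend on $(x,y)$.*

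So the bound $A\ge\Pi$ cannot be extended to $\mathcal S$, not even with a constant factor. On the other hand, near the origin arbitrarily long products do asymptotically no better than products of length three.

Section 2 fixes notation. Section 3 constructs the extremal products and shows that two factors do not suffice on the diagonal. Section 4 reduces the problem to products of random transpositions, and Section 5 proves the lower bound.

## 2 Notation and preliminaries

We write $\lambda$ for Lebesgue measure, and $\mu_A$ and $K_A$ for the doubly stochastic measure and the Markov kernel of a copula $A$. The transpose of $A$ is $A^t$, and its survival copula is $\hat A(x,y)=x+y-1+A(1-x,1-y)$. The star product is
$$(A*B)(x,y)=\int_{[0,1]}K_{A^t}(z,[0,x])\,K_B(z,[0,y])\,d\lambda(z).$$
The Markov operator $T_Af(z)=\int f\,dK_A(z,\cdot)$ is a contraction of $L^2(\lambda)$ that preserves constants and integrals. It fulfills $T_{A*B}=T_AT_B$ and $A(x,y)=\int_{[0,x]}T_A\mathbf 1_{[0,y]}\,d\lambda$, see [8].

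According to [4], the LSL copulas are the functions
$$S_\delta(x,y)=\min\{x,y\}\,\varphi(\max\{x,y\}),\qquad \varphi(z)=\delta(z)/z,$$
where $\varphi$ is non-decreasing, $\varphi(z)/z$ is non-increasing and $\varphi(1)=1$. The USL copulas are their survival copulas. Copulas of both types are symmetric and dominate $\Pi$. Since $(A*B)^t=B^t*A^t$ and $\widehat{A*B}=\hat A*\hat B$, the set $\mathcal S$ is invariant under $A\mapsto A^t$ and $A\mapsto\hat A$. In particular $\underline S$ is symmetric. As an infimum of copulas it is also Lipschitz continuous.

## 3 Mixed products of two and three factors

**Lemma 3.1.** *Every product $A$ of two semilinear copulas fulfills $A(x,x)\ge x^2$ for all $x$.*

*Proof.* For factors of the same type this follows from the closure theorem of [7]. By transposition it remains to consider $A=S*V$ with $S$ an LSL and $V$ a USL copula. Let $x\in(0,1)$.

The functions $f=K_S(\cdot,[0,x])-x$ and $g=K_V(\cdot,[0,x])-x$ have integral zero. On $(0,x)$ the function $f$ equals the constant $(S(x,x)-x^2)/x$. On $(x,1)$ the function $g$ equals the constant $-(V(x,x)-x^2)/(1-x)$. Splitting the integral at $x$ gives
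$$A(x,x)-x^2=\int fg\,d\lambda=\frac{(S(x,x)-x^2)(V(x,x)-x^2)}{x(1-x)}\ge0.\qquad\square$$

For three factors we use the diagonals $l_b(z)=\max\{bz,z^2\}$ and $u_b(z)=\min\{z^2/b,z\}$ of [7, Example 3.3]. The operator of $S_{u_b}$ averages over $[0,b]$ and changes nothing on $(b,1]$. The operator of $S_{l_b}$ maps $f$ to the function that equals $bf+\int_{(b,1]}f\,d\lambda$ on $[0,b]$ and $\int f\,d\lambda$ on $(b,1]$.

**Theorem 3.2.** *For $0<a\le b\le1$ the copula $A_{a,b}:=S_{u_b}*\hat S_{l_{1-a}}*S_{l_b}$ is given by*
$$A_{a,b}(x,y)=xy-\min\Big\{\frac{1-b}{b}\,x,\;1-x\Big\}\,\big(\min\{(b-a)y,\;a(b-y)\}\big)^+.\tag{2}$$
*For $0<y\le x\le1$ and $b=\max\{x,\sqrt y\}$ we have $A_{y,b}(x,y)=\Gamma(x,y)$.*

*Proof.* The function $h=T_{S_{l_b}}\mathbf 1_{[0,y]}-y$ has integral zero and vanishes on $(b,1]$. Moreover,
$$H:=\int_{[0,a]}h\,d\lambda=S_{l_b}(a,y)-ay=\big(\min\{(b-a)y,\,a(b-y)\}\big)^+.$$
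The operator of $\hat S_{l_{1-a}}$ maps $h$ to a function with integral zero that equals $(1-a)h+H$ on $(a,1]$, and therefore $H$ on $(b,1]$. Averaging over $[0,b]$ then produces the value $-H(1-b)/b$ on $[0,b]$. Integrating over $[0,x]$ yields (2).

For $a=y\le x\le b$, formula (2) reads $xy\,(b+y/b-y)$. With $b=\max\{x,\sqrt y\}$ this is (1). $\square$

**Example 3.3.** By (2) we have $A_{a,b}\le\Pi$ on the whole square. A copula $xy-F(x)H(y)$ with $F,H$ vanishing at $0$ and $1$ has $\rho=-12\int F\int H$ and $\tau=-8\int F\int H$. Hence
$$\rho(A_{a,b})=-3ab(b-a)(1-b),\qquad\tau(A_{a,b})=-2ab(b-a)(1-b).$$
For $0<a<b<1$ we get $\rho<\tau<0$. Both inequalities $0\le\tau\le\rho$ therefore fail on $\mathcal S$.

## 4 Semilinear copulas and random transpositions

We call $1,\dots,n$ *sites*. The *lower step* $L_k$ has *pivot* $k$ and *block* $\{1,\dots,k\}$. The *upper step* $U_k$ has pivot $k$ and block $\{k,\dots,n\}$. A step transposes its pivot with a site $J$ drawn uniformly from its block, as in the Fisher–Yates shuffle [5].

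We identify a step with its transition matrix, which is symmetric and doubly stochastic. If the block $B$ has $N$ elements, the step maps $f\in\mathbb R^n$ to $f'$, where
$$f'_k=\frac1N\sum_{j\in B}f_j,\qquad f'_j=\Big(1-\frac1N\Big)f_j+\frac{f_k}N\quad(j\in B\setminus\{k\}),\qquad f'_j=f_j\quad(j\notin B).\tag{3}$$
By Jensen's inequality no step decreases $\sum_j\Phi(f_j)$ when $\Phi$ is concave.

**Lemma 4.1.** *Let $A\in\mathcal S$, let $x,y\in(0,1]$ be rational, and let $\kappa>0$. For all large $n$ with $xn,yn\in\mathbb N$ there is a product $P$ of steps such that*
$$\frac1n\sum_{i\le xn}\sum_{j\le yn}P_{ij}\le A(x,y)+\kappa.$$

*Proof.* Set $I_i=(\frac{i-1}n,\frac in]$ and $S^{(n)}:=(n\,\mu_S(I_i\times I_j))_{i,j}$. Write $A=S_1*\dots*S_r$ with semilinear factors. The operator $E_n$ of averaging over the intervals $I_i$ converges strongly to the identity. So $E_nT_{S_1}E_n\cdots T_{S_r}E_n\to T_A$ strongly, and
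$$\frac1n\sum_{i\le xn}\sum_{j\le yn}\big(S_1^{(n)}\cdots S_r^{(n)}\big)_{ij}\longrightarrow A(x,y).$$
It therefore suffices to show that $S^{(n)}$ is a convex combination of products of steps whenever $S$ is semilinear. By reflection we may assume that $S$ is LSL.

Put $\varphi_k=\varphi(k/n)$ and $\vartheta_k=k(1-\varphi_{k-1}/\varphi_k)$ for $k\ge2$. The two monotonicity conditions give $\vartheta_k\in[0,1]$. For $k=2,\dots,n$, in this order, perform $L_k$ with probability $\vartheta_k$.

Let $i<j$. A particle travels from $i$ to $j$, or from $j$ to $i$, exactly if it makes the required jump at stage $j$ and is not moved afterwards. This has probability
$$\frac{\vartheta_j}j\prod_{k>j}\Big(1-\frac{\vartheta_k}k\Big)=\varphi_j-\varphi_{j-1}=S^{(n)}_{ij}=S^{(n)}_{ji}.$$
Both matrices are stochastic, so their diagonals agree as well. $\square$

The next lemma gives a first bound that is independent of the number of steps. Set $c_\varepsilon:=\frac\varepsilon2e^{-2/\varepsilon}$.

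**Lemma 4.2.** *Let $\varepsilon\in(0,1]$, let $\varepsilon n$ be an even integer, and let $P$ be a product of steps. Then*
$$\sum_{i\le\varepsilon n}P_{ij}\ge c_\varepsilon\quad\text{and}\quad\sum_{i\le\varepsilon n}P_{ji}\ge c_\varepsilon\qquad\text{for all }j\le\varepsilon n/2.$$
*The same holds with the order of the sites reversed.*

*Proof.* Transposes and reflections of products of steps are again such products, so we only prove the first inequality. Put $q=\varepsilon n/2$ and apply the steps successively to $f=\varepsilon^{-1}\mathbf 1_{\{1,\dots,\varepsilon n\}}$. At all times $\sum_jf_j=n$ and $f\le1/\varepsilon$.

We maintain a threshold $\theta$, initially $\frac12$, such that $f_j\ge\theta$ for all $j\le q$. An upper step with pivot $k\le q$ gives $f'_k\ge(n-q/\varepsilon)/n=\frac12$. Hence only a lower step with $f_k<\theta$ can violate the condition, and such a step has $k>q$. In this case we pass to $\theta'=\theta-(\theta-f_k)/k$, which restores the condition by (3).

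Consider $\Sigma=\sum_j\min\{f_j/\theta,1\}\in[0,n]$. It does not decrease while $\theta$ is unchanged. At a change of threshold let $g=\min\{f,\theta\}$. For $j\le k$ we have $g'_j\le\min\{f'_j,\theta'\}$, and $\sum_{j\le k}g'_j=\sum_{j\le k}g_j\ge q\theta$. So $\Sigma$ grows by at least $q(\theta/\theta'-1)\ge q\log(\theta/\theta')$.

It follows that $\theta\ge\frac12e^{-n/q}=c_\varepsilon/\varepsilon$ at all times. $\square$

A particle *takes part* in a step if it sits at the pivot or at $J$. It is *ejected* by the step if it sits at the pivot immediately before it. After an ejection it is uniformly distributed on the block. Steps whose block has more than $\varepsilon n$ elements are called *long*.

**Lemma 4.3.** *Let $\varepsilon n\ge2$ and $\theta_0>0$. Let a particle with arbitrary initial distribution be moved by a sequence of independent steps. Let $\mathcal E$ be a set of long steps, immediately after each of which the particle is at the pivot with probability at least $\theta_0/n$. If $p$ is the probability that some step of $\mathcal E$ ejects the particle, then*
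$$\min\{|\mathcal E|,2n\}\le n\Big(1+\frac{3e^{2/\varepsilon}}{\varepsilon\theta_0}\,p\Big).$$

*Proof.* We may assume $|\mathcal E|\le2n$. Let $f$ be $n$ times the current distribution of the particle, and start with $\theta=\theta_0$. At each step of $\mathcal E$ set $\psi=(1-f_k/\theta)^+$ and replace $\theta$ by $\theta'=\theta(1-\psi/N)$.

The deficit $\sum_j(1-f_j/\theta)^+\le n$ does not increase while $\theta$ is unchanged. If $\psi>0$, the other sites of the block fulfill $\theta'-f'_j=(1-\frac1N)(\theta-f_j)$, and $\theta'\ge(1-\frac1N)\theta$. So their terms do not increase, and neither do the terms outside the block. The term of the pivot drops from $\psi$ to $0$.

Consequently $\sum_{\mathcal E}\psi\le n$, and $\theta\ge\theta_0e^{-2/\varepsilon}$ at all times. Since $\psi\ge1-f_k/\theta$, we get
$$|\mathcal E|\le n+e^{2/\varepsilon}\theta_0^{-1}\sum_{\mathcal E}f_k.$$
Here $\frac1n\sum_{\mathcal E}f_k$ is the expected number of ejections by steps of $\mathcal E$. Given the first such ejection, every site has probability at most $1/(\varepsilon n)$ at every later time. The expectation is thus at most $p\,(1+2/\varepsilon)\le3p/\varepsilon$. $\square$

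## 5 A sharp lower bound for products of arbitrary length

Consider $m$ independent steps with pivots $k_t$, block sizes $N_t$ and transpositions $\pi_t=(k_t\;J_t)$. Let $xn,yn\in\mathbb N$.

The *forward particle* starts with $X_0$ uniform on $\{1,\dots,xn\}$ and moves by $X_t=\pi_t(X_{t-1})$. The *backward particle* starts with $\tilde X_m$ uniform on $\{1,\dots,yn\}$ and moves by $\tilde X_{t-1}=\pi_t(\tilde X_t)$. For the backward particle, words such as "first" and "ejected" refer to reversed time.

Give each trajectory $(X_0,J_1,\dots,J_m)$ with $X_m\le yn$ its probability divided by $y$. This defines a measure $\mathbf R$ of total mass
$$R=\frac1{xyn}\sum_{i\le xn}\sum_{j\le yn}P_{ij},$$
where $P$ is the product of the steps. If $E$ concerns the trajectory up to time $t$ and $E'$ the trajectory from time $t$ on, then
$$\mathbf R(E\cap E')=n\sum_j\mathbf P(E,X_t=j)\,\mathbf P(E',\tilde X_t=j).\tag{4}$$

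**Theorem 5.1.** *Consider a sequence of such configurations with $y\le x$, $x\to0$, $yn\to\infty$ and $R\to0$, in which every fixed positive integer eventually divides $n$. Then*
$$R\ge(1-o(1))\,\gamma(x,y),\qquad\gamma(x,y):=\min_{b\ge x}\Big(b+\frac yb\Big).$$

The idea is as follows. The lower steps alone supply trajectories of total mass at least about $1$, so the upper steps must destroy almost all of them. The first and the last upper step that meet such a trajectory create new trajectories. Their contributions are the two terms of $\gamma$.

Throughout the proof fix $\eta\le\frac1{20}$ with $1/\eta\in\mathbb N$, and set $\varepsilon=\eta^4$. All statements concern configurations far enough along the sequence, so in particular $x\le\varepsilon/2$. The symbol $o(1)$ refers to fixed $\eta$. Sites $j\le\varepsilon n$, and steps with such a pivot, are called *inner*. A lower step is thus either inner or long. Arguments given for one of the two particles apply to the other by time reversal.

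### 5.1 The long lower steps

**Lemma 5.2.** *(i) Each particle is ejected by some long lower step with probability $o(1)$. There are at most $(1+o(1))n$ long lower steps.*

*(ii) There is a time $t^*$ such that both of the following events have probability $o(1)$: $X$ is ejected by a long upper step $t\le t^*$, and $\tilde X$ is ejected by a long upper step $t>t^*$.*

*Proof.* (i) After an ejection by a long lower step, $X$ ends in $\{1,\dots,yn\}$ with probability at least $c_\varepsilon y$, by Lemma 4.2. So such an ejection has probability at most $R/c_\varepsilon$. The same lemma gives
$$\mathbf P(X_t=k_t)=\mathbf P(X_{t-1}\le k_t)/k_t\ge c_\varepsilon/n\tag{5}$$
for each long lower step $t$. Now apply Lemma 4.3.

(ii) Let $p(t)$ and $\tilde p(t)$ be the two probabilities with $t$ in place of $t^*$. The block of a long upper step contains the top $\varepsilon n$ sites. In (4), condition each particle on its first ejection by such a step, and apply the reflected Lemma 4.2 to the steps in between. This gives
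$$R\ge\tfrac12\varepsilon c_\varepsilon\,p(t)\,\tilde p(t).$$
Let $t^*$ be the first time with $\tilde p(t^*)\le\sqrt R$. It exists because $\tilde p(m)=0$. If $t^*=0$, then $p(t^*)=0$. Otherwise $p(t^*-1)=O(\sqrt R)$, and $p(t^*)\le p(t^*-1)+1/(xn)$. $\square$

**Lemma 5.3.** *The long lower steps fulfill $\sum_t1/k_t\le\log(1/\varepsilon)+3\varepsilon+o(1)$.*

*Proof.* Call two lower steps $t_1<t_2$ a *repetition* if they have the same pivot $k\in(\varepsilon n,(1-\varepsilon)n]$ and no lower step between them has pivot $k$. We first show that there are $o(n)$ repetitions.

Split the steps strictly between $t_1$ and $t_2$ into an early part ($t\le t^*$) and a late part ($t>t^*$). Call a part *busy* if it contains $U_k$, or at least $2n$ upper steps with pivot below $k$. Every step whose block contains $k$ is long, and there are at most $2n$ long lower steps. Put $c'=e^{-12/\varepsilon}\le(1-\frac1{\varepsilon n})^{6n}$.

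Suppose neither part is busy. Given $X_{t_1}=k$, the particle stays at $k$ with probability at least $c'$ until step $t_2$ ejects it.

Suppose the early part is busy, and consider the step at which it becomes so. Given $X_{t_1}=k$, the particle stays at $k$ until just before this step with probability at least $c'$. If the step is $U_k$, the particle is then ejected. Otherwise Lemma 4.3 applies, with $\theta_0=c'$, to the $2n$ upper steps with pivot below $k$.

Let $E$ be the event that $X$ is ejected by a long lower step or by a long upper step $t\le t^*$. In both cases above, $\mathbf P(E\mid X_{t_1}=k)\ge c''$ for some $c''>0$ depending only on $\varepsilon$.

Let $\nu$ count the long lower steps with $X_t=k_t$. Given the past, each of them is counted with probability at most $1/(\varepsilon n)$, so $\mathbf E\nu^2=O(1)$. By (5) and Lemma 5.2, the number of repetitions of these two kinds is at most
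$$\frac n{c_\varepsilon c''}\,\mathbf E[\nu\mathbf 1_E]\le\frac n{c_\varepsilon c''}\sqrt{\mathbf E\nu^2\cdot\mathbf P(E)}=o(n).$$
Repetitions with a busy late part are treated in the same way using $\tilde X$.

After discarding $o(n)$ long lower steps, at most $n$ remain, and their pivots in $(\varepsilon n,(1-\varepsilon)n]$ are distinct. The discarded steps contribute $o(1)$ to the sum. The others contribute at most
$$\frac1{1-\varepsilon}+\sum_{\varepsilon n<k\le(1-\varepsilon)n}\Big(\frac1k-\frac1{(1-\varepsilon)n}\Big)\le\log\frac1\varepsilon+\frac{2\varepsilon}{1-\varepsilon}.\qquad\square$$

### 5.2 Comparison with the lower steps alone

The *shadow* $Y$ of $X$ starts at $X_0$ and uses the same variables $J_t$. It follows the inner lower steps and ignores all upper steps. A long lower step kills it if $J_t$ is its position. Thus it only visits inner sites.

An upper step *touches* the shadow if its position is $k_t$ or $J_t$. In the first case we speak of a *pivot touch*. Particle and shadow coincide until the shadow is touched or killed. Define $\tilde Y$ from $\tilde X$ in the same way, and set
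$$g^t_j=n\mathbf P(Y_t=j),\quad G^t_j=\mathbf P(Y_t\le j),\qquad\tilde g^t_j=n\mathbf P(\tilde Y_t=j),\quad\tilde G^t_j=\mathbf P(\tilde Y_t\le j).$$
Upper steps do not change these quantities. Let $\mathbf Q$ be the analogue of $\mathbf R$ for surviving shadows, and let $Z$ be its total mass. Formula (4) holds for $\mathbf Q,Y,\tilde Y$. In particular $Z=\frac1n\sum_jg^t_j\tilde g^t_j$ for every $t$.

**Lemma 5.4.** *We have $Z\ge1-4\varepsilon$. For all $t$ and all inner sites $j$,*
$$g^t_j\,\tilde G^t_j\le Z,\qquad\tilde g^t_j\,G^t_j\le Z,\qquad y\,g^t_1\,\tilde g^t_1\le Z.\tag{6}$$
*The vectors $g^t$ and $\tilde g^t$ are maximal at $j=1$, and $g^t_1\le1/x$ is non-increasing in $t$.*

*Proof.* Put $d_j=\sum_{i\le j}g_i-jg_j$. The step $L_k$ multiplies $d_j$ by $1-\frac1k$, $0$ or $1$ according as $j<k$, $j=k$ or $j>k$. Killing multiplies $g$ by a constant. Hence $d_j\ge0$ at all times, that is, $g_j\le nG_j/j$ and the means $nG_j/j$ are non-increasing in $j$. Also, $g$ stays constant on the first $xn$ sites, and its maximum cannot increase. The same holds for $\tilde g$ in reversed time, with $y$ in place of $x$.

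We now use Chebyshev's sum inequality for sequences that are monotone in mean, which goes back to Biernacki [1]. If $\bar g$ and $\bar{\tilde g}$ denote the means of the first $j-1$ entries, then
$$\frac{n^2G_{j-1}\tilde G_{j-1}}{j-1}+g_j\tilde g_j-\frac{n^2G_j\tilde G_j}j=\frac{j-1}j(\bar g-g_j)(\bar{\tilde g}-\tilde g_j)\ge0.$$
By induction, $Z\ge\frac1n\sum_{i\le j}g_i\tilde g_i\ge\frac njG_j\tilde G_j$. This implies (6), where the last inequality is the case $j=yn$. Taking $t=0$ and $j=\varepsilon n$, Lemma 5.3 gives
$$Z\ge\frac1\varepsilon\prod_{t\text{ long lower}}\Big(1-\frac1{k_t}\Big)\ge e^{-3\varepsilon-o(1)}\ge1-4\varepsilon.\qquad\square$$

**Lemma 5.5.** *(i) For all $t$ and all inner $j$ we have $\mathbf P(X_t\le j)\le G^t_j+\eta$ and $\mathbf P(\tilde X_t\le j)\le\tilde G^t_j+\eta$.*

*(ii) The probability that $X$ takes part in an inner upper step $t\le t^*$ is at most $\eta^2$. The same holds for $\tilde X$ and the inner upper steps $t>t^*$.*

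*Proof.* Let $F_t$ be the event that $X$ has taken part in an inner upper step by time $t$, and put $q^t_j=n\mathbf P(F_t,X_t=j)$. We claim that
$$\max_jq^t_j\le2+2\mathbf P(F_t).$$
At an inner upper step we have $N_t\ge n/2$, so the new value at the pivot is at most $2$. Every other value in the block becomes an average of old values plus $\frac n{N_t}\mathbf P(F_{t-1}^c,X_{t-1}=k_t)$. This last term is at most $2\mathbf P(F_t\setminus F_{t-1})$. All other steps only average $q$. The claim follows, and with it
$$\mathbf P(F_t,\,X_t\le\varepsilon n)\le4\varepsilon.\tag{7}$$

(i) Suppose that $X_t\le j$, that $F_t$ fails, and that $X_t$ does not coincide with a living shadow. Then $X$ has left the inner sites, and it can only have returned through an ejection by a long lower step. By (7) and Lemma 5.2(i), $\mathbf P(X_t\le j)\le G^t_j+4\varepsilon+o(1)$.

(ii) Suppose that $F_{t^*}$ occurs but no inner upper step $t\le t^*$ ejects $X$. After first taking part in such a step, $X$ is at its pivot, which is an inner site. Either $X$ is still at an inner site at time $t^*$, or a long lower step has removed it from one. By (7) and Lemmas 5.2(ii) and 5.3,
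$$\mathbf P(F_{t^*})\le4\varepsilon\big(1+\log(1/\varepsilon)+3\varepsilon\big)+o(1)\le\eta^2.\qquad\square$$

Let $\mathcal A_s$ be the event that $Y$ is first touched at step $s$, that this is a pivot touch, and that $\tilde G^s_{k_s}\le\eta$. Let $\tilde{\mathcal A}_s$ be the event that $\tilde Y$ is first touched at step $s$, that this is a pivot touch, and that $G^s_{k_s}\le\eta$. Neither event depends on $J_s$. Put
$$D=\sum_s\mathbf P(\mathcal A_s),\qquad\tilde D=\sum_s\mathbf P(\tilde{\mathcal A}_s).$$

**Lemma 5.6.** *We have $R\ge(1-3\eta)(D+\tilde D)$.*

*Proof.* On $\mathcal A_s$ the particle $X$ is ejected by step $s$. By (4) and Lemma 5.5(i),
$$\mathbf R(\mathcal A_s)\ge\mathbf P(\mathcal A_s)\,\mathbf P(\tilde X_s\ge k_s)\ge(1-2\eta)\,\mathbf P(\mathcal A_s).$$
The same holds for $\tilde{\mathcal A}_s$. Each of the two families is disjoint, so $D,\tilde D=o(1)$.

On $\mathcal A_s\cap\tilde{\mathcal A}_{s'}$, the steps $s$ and $s'$ are the first and the last upper step in which the trajectory takes part, so $s\le s'$. For $s<s'$, formula (4) at time $s'-1$ bounds the $\mathbf R$-measure of this set by $2\mathbf P(\mathcal A_s)\mathbf P(\tilde{\mathcal A}_{s'})$. For $s=s'$ we must have $J_s=k_s$, and the measure is at most $2\mathbf P(\mathcal A_s)/(yn)$. Altogether,
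$$R\ge(1-2\eta)(D+\tilde D)-2D\tilde D-\frac{2D}{yn}\ge(1-3\eta)(D+\tilde D).\qquad\square$$

For a touch at step $t$ and position $j$ we abbreviate $G=G^t_j$ and $\tilde G=\tilde G^t_j$. Call a surviving shadow trajectory *good* if it is touched at least once and all its touches are pivot touches with $G\le\eta$ and $\tilde G\le\eta$.

**Lemma 5.7.** *The good trajectories have $\mathbf Q$-measure at least $(1-9\eta)Z$.*

*Proof.* We remove four kinds of trajectories.

(a) *Trajectories that are never touched.* These are also trajectories of $X$, so their measure is at most $R\le\eta Z$.

(b) *Trajectories with a touch at a step $t\le t^*$ with $G>\eta$.* By Lemma 5.5(ii), $Y$ has such a touch with probability at most $\eta^2$. At its position $\tilde g\le Z/\eta$ by (6). Applying (4) at the first such touch bounds the measure by $\eta Z$. We also remove the time-reversed set, defined by $t>t^*$ and $\tilde G>\eta$.

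(c) *Trajectories with a non-pivot touch at a step $t\le t^*$ with $G\le\eta$.* Such a step belongs to the set $\mathcal U$ of inner upper steps $t\le t^*$ with $G^t_{k_t}\le\eta$. For $t\in\mathcal U$, Lemma 5.5 gives
$$\mathbf P(F_{t-1}^c,\,X_{t-1}\ge k_t)\ge1-2\eta-\eta^2\ge\tfrac12.$$
Thus $\mathbf P(F_t\setminus F_{t-1})\ge1/(2N_t)$, and therefore $\sum_{t\in\mathcal U}1/N_t\le2\eta^2$. Under $\mathbf Q/Z$ the variables $J_t$ of the upper steps are uniform and independent of the path of the shadow. So the measure is at most $2\eta^2Z\le\eta Z$. Again we also remove the time-reversed set.

Every remaining trajectory is touched, and only by pivot touches. These fulfill $G\le\eta$ if $t\le t^*$, and $\tilde G\le\eta$ if $t>t^*$.

(d) *Remaining trajectories with a touch with $\tilde G>\eta$.* Define
$$h^t_j=n\,\mathbf P\big(Y_t=j,\ \tilde G^s_{Y_s}>\eta\text{ for some }s\le t\big).$$
If $\tilde G^t_j>\eta$, then $h^t_j\le g^t_j\le Z/\eta$ by (6). Otherwise $h^t_j\le\max_ih^{t-1}_i$, or $h^t_j=0$ if $t=0$. Hence $h\le Z/\eta$ everywhere.

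The last touch of a trajectory is the first touch of $\tilde Y$. For a remaining trajectory it either occurs after $t^*$ or realizes one of the events $\tilde{\mathcal A}_s$. Apply (4) just before this touch. By Lemmas 5.5(ii) and 5.6, the measure is at most $(\eta^2+\tilde D)Z/\eta\le2\eta Z$. The same bound holds for the remaining trajectories with a touch with $G>\eta$.

We have removed measure at most $9\eta Z$, and all trajectories left are good. $\square$

### 5.3 Proof of the main result

*Proof of Theorem 5.1.* Let $\sigma\le\sigma'$ be the steps of the first and the last touch of a good trajectory. The trajectory lies in $\mathcal A_\sigma$, and (4) gives
$$\mathbf Q(\mathcal A_s)=\mathbf P(\mathcal A_s)\,\tilde g^s_{k_s}\le\mathbf P(\mathcal A_s)\,\tilde g^s_1.$$
Together with the time-reversed statement this yields
$$D+\tilde D\ge\int_{\text{good}}\Big(\frac1{\tilde g^\sigma_1}+\frac1{g^{\sigma'}_1}\Big)\,d\mathbf Q.$$
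Put $b=1/g^\sigma_1$. Lemma 5.4 gives $b\ge x$, $1/g_1^{\sigma'}\ge b$ and $1/\tilde g^\sigma_1\ge y/(bZ)$. So the integrand is at least
$$\frac1Z\Big(\frac yb+Zb\Big)\ge\frac{1-4\varepsilon}Z\,\gamma(x,y).$$
By Lemmas 5.6 and 5.7, eventually $R\ge(1-3\eta)(1-9\eta)(1-4\eta^4)\,\gamma(x,y)$. Since $\eta$ can be arbitrarily small, the theorem follows. $\square$

*Proof of Theorem 1.1.* By symmetry let $y\le x$. Theorem 3.2 gives $\underline S\le\Gamma$ and the assertion on three factors. The minimum defining $\gamma$ is attained at $b=\max\{x,\sqrt y\}$, so $\Gamma=xy(\gamma-y)$. As $x\to0$ we have $\gamma\to0$ and $y/\gamma\to0$.

Suppose the limit relation fails. By continuity there are $\kappa>0$, rational points with $y_i\le x_i\to0$, and copulas $A_i\in\mathcal S$ such that
$$A_i(x_i,y_i)<(1-\kappa)\,x_iy_i\,\gamma(x_i,y_i).$$
Apply Lemma 4.1 with $n_i\ge i/y_i$ large and divisible by $i!$. This produces configurations with $R\le(1-\kappa)\gamma(x_i,y_i)$, contradicting Theorem 5.1.

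Hence there is a rational $\varepsilon\in(0,1)$ such that $\underline S\ge\Gamma/2$ for $y\le x\le\varepsilon$. For $x\ge\varepsilon$, Lemmas 4.1 and 4.2 and continuity give
$$\underline S(x,y)\ge\underline S(\varepsilon,\varepsilon y/2)\ge\tfrac12\varepsilon c_\varepsilon\,y\ge\tfrac12\varepsilon c_\varepsilon\,\Gamma(x,y).\qquad\square$$

**Remark 5.8.** The lower bounds pass to the closed convex hull of $\mathcal S$. Since $\mathcal S$ is invariant under $A\mapsto\hat A$, we also have
$$\underline S(x,y)-W(x,y)=\min\{\underline S(x,y),\,\underline S(1-x,1-y)\}.$$
Theorem 1.1 therefore determines the gap to the Fréchet–Hoeffding bound up to an absolute constant on the open square, and asymptotically at $(0,0)$ and $(1,1)$. We have not determined the best constant $c$, nor the exact value of $\underline S$ at interior points.
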